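# Gaussian Topics and Quasirandom Pairs: Classifying Additive Composition for Bags of Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive composition represents a phrase by a weighted sum of word vectors. Theories of this operation usually start from a model of text and deduce that the sum is close to the natural vector of the phrase. In this article we reverse the direction and determine the texts for which the bias vanishes. We consider logarithmic (PMI) vectors and unordered phrases sampled from the same passage as their context, in a sequence of corpora whose probability ratios satisfy a polynomial tail condition. Each word may be given $r$ arbitrary vectors, where $r$ is fixed and their dimension is unrestricted. We prove that the bias can tend to zero at every phrase length if and only if, along subsequences, the joint distribution of words factorizes asymptotically into a finite-dimensional Gaussian topic model and a quasirandom product over pairs of words, with at most $r$ components. Each distinct topic strength counts as one component, and so does a nontrivial pair product. In this setting, therefore, the low dimension, log-bilinear form and Gaussian geometry of topics are consequences of additivity. When $r=1$, the text is either isotropic Gaussian or purely quasirandom.

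**Keywords:** Compositional Distributional Semantics · bias · exchangeability · Gaussian characterization · quasirandomness

## 1 Introduction

The bias of a model is the error that remains when data are unlimited. An upper bound for the bias tells us that certain distributions suit the model. To know what the model assumes, we need a description of all the distributions on which it has no bias. In this article we give such a description for additive composition (Landauer and Dumais 1997; Mitchell and Lapata 2010).

In Distributional Semantics, a word is represented by statistics of the words around it. A phrase has a *natural vector* of the same kind, but most phrases are too rare for it to be estimated. One uses instead a *composed vector*, typically a weighted sum of word vectors. Tian, Okazaki and Inui (2017) proposed to treat the discrepancy between the two, in an ideal corpus, as the bias of composition. They asked which properties of language keep it small, and gave a bound in terms of collocation strength.

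Other explanations postulate a latent topic with isotropic word vectors (Arora et al. 2016), or independence relations among the words of a phrase (Gittens et al. 2017; Allen and Hospedales 2019). This leaves open whether any such hypothesis is needed, and how many other mechanisms might exist.

We show that, for logarithmic vectors of unordered phrases under a tail condition, only two mechanisms and their products give vanishing bias at all lengths. The source of this rigidity is that a context word is itself a word of the text. The natural vectors of phrases of different lengths must therefore come from one consistent joint distribution. The article is organized as follows.

In Section 2.1 we define the vectors and their bias. We allow any fixed number of word-vector tables, obtained in any way, with coefficients that depend on length and position.

In Section 2.2 we describe the two mechanisms. In the first, words have Gaussian vectors that are correlated through a Gaussian topic. In the second, each pair of words contributes its own factor, and these factors average out over every substantial group of words.

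In Section 2.3 we state the classification (Theorem 1) and a version for a single corpus and finitely many lengths. In Section 2.4 we prove the main ingredient, a characterization of Gaussian exchangeable sequences (Theorem 2). Section 2.5 completes the proof, and Section 2.6 shows that both mechanisms are compatible with Zipf's Law.

We give three applications, under the same sampling scheme and tail condition.

1. If the logarithm is replaced by a power other than the first, and no phrase offset is used, then vanishing bias for two-word phrases forces words to be pairwise independent in the limit (Section 3.1).
2. Unless words become independent, a common weight on $m$ natural word vectors that is unbiased at all lengths must tend to $1$ or to $(1+\rho)/(1+m\rho)$. The plain sum forces quasirandomness already at length two (Section 3.2).
3. In the limit, fixed linear statistics of an additive text see only its Gaussian part. Topic models with boundedly many topics are not additive unless their topics wash out (Section 3.3).

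Section 4 reviews related work and Section 5 concludes. The results are mathematical, and we report no experiments.

## 2 Theory

### 2.1 Notation and Vector Representation

**Notation 1.** A *corpus* is a probability distribution on passages (sentences, windows or documents), each having at least $L$ tokens from a finite lexicon $V$. Draw a passage, and then draw $L$ of its tokens without replacement, in random order. Call the resulting words $T_1,\dots,T_L$. They are exchangeable because of the way they are sampled, whatever the text is. We consider a sequence of corpora indexed by $n$, with lexicons $V_n$ and $L_n\to\infty$. The index $n$ is often omitted.

**Notation 2.** Let $p_t>0$ be the probability that $T_1=t$, and put
$$
f_m(t_1,\dots,t_m):=\frac{\Pr(T_1=t_1,\dots,T_m=t_m)}{p_{t_1}\cdots p_{t_m}}.
$$
For a phrase $\Upsilon=(t_1,\dots,t_m)$, let $p^\Upsilon_i$ be the probability that $T_{m+1}=i$, given that the first $m$ words form $\Upsilon$. The *probability ratio* is
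$$
X^\Upsilon_i:=p^\Upsilon_i/p_i=f_{m+1}(\Upsilon,i)/f_m(\Upsilon).
$$
For functions of words, $\mathbb E$, $\mathbb P$ and "in probability" refer to arguments drawn independently from $p$.

**Definition 1.** The *natural vector* of $\Upsilon$ is $\mathbf w^\Upsilon:=(\ln X^\Upsilon_i)_{i\in V}$.

This is the vector of pointwise mutual information (PMI). It is the case $F=\ln$ of Tian et al. (2017), without smoothing. Their offsets $a^\Upsilon$ and $b_i$ are left free in the next definition.

**Definition 2.** A *table* assigns a vector in $\mathbb R^V$ to each word. Given $r$ tables $\mathbf u^{t,1},\dots,\mathbf u^{t,r}$, the *bias at length $m$* is
$$
\mathcal B_m:=\inf_{c,a,b}\ \mathbb E\min\Bigl\{1,\ \Bigl|w^\Upsilon_i-\sum_{j=1}^m\sum_{k=1}^r c_{j,k}\,u^{t_j,k}_i-a^\Upsilon-b_i\Bigr|\Bigr\}.
$$
An undefined or infinite entry counts as error $1$. The tables are shared by all lengths, whereas $c,a,b$ are chosen separately for each length. All of them may depend on $n$.

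With $r=1$ and $\mathbf u^t=\mathbf w^t$, this covers the sum and the average of natural vectors. (We replace infinite entries of this table by zero.) With $r=1$ and $\mathbf u^t=A\mathbf e^t$, it covers learned embeddings $\mathbf e^t$ of any dimension, including dimensions that grow with $n$. Word-specific weights can be absorbed into the table. With $r=D^2$, it covers $A\sum_jM_{m,j}\mathbf e^{t_j}$ for $D$-dimensional embeddings and arbitrary matrices $M_{m,j}$.

The requirement $\mathcal B_m\to0$ says only that the error tends to zero in probability. It is implied by a vanishing frequency-weighted Euclidean error.

### 2.2 Practical Meaning of the Classification

We begin with two ways in which a text can be additive.

**Gaussian topics.** Fix $d\ge0$ and *strengths* $\rho_1,\dots,\rho_d\in(0,1)$. Let $Z,E_1,E_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors. Suppose that the $j$-th word of a passage has a vector whose $k$-th coordinate is
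$$
\sqrt{\rho_k}\,Z_k+\sqrt{1-\rho_k}\,E_{j,k}.
$$
Let $G_m$ be the joint density of $m$ such vectors, relative to $m$ independent standard Gaussians. If $d=0$, put $G_m=1$. Inverting the covariance matrix gives
$$
\ln G_m(v_1,\dots,v_m)=\sum_{j<l}\sum_{k=1}^d\beta_m(\rho_k)\,v_{j,k}v_{l,k}+\text{(terms involving at most one }v_j), \tag{1}
$$
where
$$
\beta_m(\rho):=\frac{\rho}{(1-\rho)\bigl(1+(m-1)\rho\bigr)}.
$$
The terms that join a context word to a phrase form a sum over the words of the phrase. Hence composition is additive.

**Quasirandom pairs.** Suppose instead that $f_m\approx\prod_{j<l}\xi(t_j,t_l)$. Then $\ln X^\Upsilon_i\approx\sum_j\ln\xi(t_j,i)$, which is additive again. These formulas are consistent across lengths if the factors involving the last word average to $1$ when that word is summed out. The relevant condition is a weighted form of graph quasirandomness (Chung et al. 1989).

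**Definition 3.** Symmetric nonnegative arrays $\xi_n$ on $V_n\times V_n$ are *quasirandom* if
$$
\max_{A,B\subseteq V_n}\Bigl|\sum_{s\in A,\,t\in B}p_sp_t\bigl(\xi_n(s,t)-1\bigr)\Bigr|\longrightarrow0.
$$

Individual entries may be far from $1$, and may have a power-law distribution. The condition only forbids systematic attraction or repulsion between substantial groups of words.

The two mechanisms can be multiplied together. Our main result is that no further mechanism exists.

**Claim 1.** *Under the tail condition of Section 2.3, if a fixed number of tables gives vanishing bias at every length, then along a subsequence*
$$
f_m(t_1,\dots,t_m)\approx G_m(v^{t_1},\dots,v^{t_m})\prod_{j<l}\xi(t_j,t_l)\qquad\text{for every }m,
$$
*where the vectors $v^t$ have fixed dimension and an asymptotically Gaussian distribution, and $\xi$ is quasirandom.*

The hypothesis mentions no latent variable, no low-dimensional space and no distribution of word vectors. All three have to be constructed in the proof.

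The argument runs as follows. Additivity eliminates interactions among three or more words. The quasirandom part of the pair interaction can be divided out, and what remains is a mixture of independent sequences by de Finetti's Theorem. Exchanging words between two passages shows that the remaining interaction is of order at most $1/m$. As $m$ grows, the absence of higher interactions then turns into the vanishing of higher cumulants.

### 2.3 Formalization and Assumptions on Natural Language Data

**Definition 4.** A sequence of corpora is *Gaussian–quasirandom* if there are fixed $d$ and $\rho_1,\dots,\rho_d\in(0,1)$, vectors $v^t_n\in\mathbb R^d$, and positive symmetric arrays $\xi_n$ such that:

1. the law of $v_n^t$, for $t\sim p$, converges to $\mathcal N(0,I_d)$;
2. the arrays $\xi_n$ are quasirandom;
3. for every $m$,
$$
\mathbb E\min\Bigl\{1,\ \Bigl|f_{m,n}(t_1,\dots,t_m)-G_m(v_n^{t_1},\dots,v_n^{t_m})\prod_{j<l}\xi_n(t_j,t_l)\Bigr|\Bigr\}\longrightarrow0.
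$$

The *complexity* of this representation is the number of distinct values among the $\rho_k$, increased by one unless $\xi_n\equiv1$.

**Theorem 1.** *Assume:*

**(A)** *For every $m\ge2$ there are $C_m,\varepsilon_m>0$ such that, for all $x\ge1$,*
$$
\limsup_{n\to\infty}\Bigl(\mathbb E\bigl[f_{m,n}\mathbf 1_{f_{m,n}>x}\bigr]+\mathbb P(f_{m,n}<1/x)\Bigr)\le C_mx^{-\varepsilon_m}.
$$

*Then, for each fixed $r\ge1$, the following are equivalent.*

*(a) One can choose $r$ tables for each corpus so that $\mathcal B_{m,n}\to0$ for every $m\ge1$.*

*(b) Every subsequence of the corpora has a further subsequence that is Gaussian–quasirandom with complexity at most $r$.*

*Remark 1.* Assumption (A) permits power-law tails of any index greater than $1$, and needs no uniformity in $m$. Tian et al. (2017) measure an index slightly above $1$ for probability ratios and idealize it to exactly $1$. That idealization is outside (A). So are sequences in which a fixed share of co-occurrences has ratio tending to infinity, as happens with exclusive collocations.

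*Remark 2.* Under (A), a set of $m$-tuples has probability tending to zero for independent words if and only if it does for words from one passage. Thus statement (a) is unchanged if the bias is averaged over the phrases and contexts that actually occur.

The theorem also applies to one corpus with small bias at finitely many lengths.

**Corollary 1.** *Fix $r$, $\eta>0$ and constants $C_m,\varepsilon_m$. There are $M$, $D$ and $\delta>0$, independent of the lexicon size, with the following property. Suppose a corpus has $L>M$ and satisfies the inequality in (A), without the limit superior, for $2\le m\le M+1$. If some $r$ tables give $\mathcal B_m\le\delta$ for all $m\le M$, then the corpus has a representation with $d\le D$ and complexity at most $r$ in which the three errors of Definition 4 are at most $\eta$, for $m\le1/\eta$. The first error is measured in Prokhorov distance.*

*Proof.* Otherwise, choose a counterexample with $M=D=n$ and $\delta=1/n$ for each large $n$. These corpora satisfy (A) and (a), and contradict (b). ∎

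To prove Theorem 1 we construct an *ideal corpus*. Fix a nonprincipal ultrafilter $\mathcal U$, and let $\Omega$ be the ultraproduct of the lexicons. The measures $p_n^{\otimes m}$ induce Loeb probability measures on $\Omega^m$, with $\sigma$-algebras $\mathcal A_m$. We write integrals against them as $\int\cdots dx$. We use the following standard facts (Loeb 1975; Keisler 1984; see Elek and Szegedy 2012 for their use in combinatorics).

- The measures are invariant under permutations. Fubini's Theorem holds for nonnegative or integrable $\mathcal A_m$-measurable functions.
- The $\sigma$-algebra $\mathcal A_m$ contains $\mathcal A_1^{\otimes m}$, on which the measure is the product measure. The inclusion can be strict.
- An ultralimit of functions on $V_n^m$ is $\mathcal A_m$-measurable. For uniformly bounded functions, integration over any of the variables commutes with the ultralimit. Every real $\mathcal A_m$-measurable function is almost everywhere an ultralimit.

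In particular, functions tend to zero in probability along $\mathcal U$ exactly when their ultralimit vanishes almost everywhere. We call a function *product-measurable* if it agrees almost everywhere with an $\mathcal A_1^{\otimes m}$-measurable function. Identities on $\Omega^m$ are meant almost everywhere.

In the ideal corpus, $f_m$ denotes $\lim_{\mathcal U}f_{m,n}$. A symmetric kernel $H$ is *centred* if $\int H(x,y)\,dy=0$. It *has an exponential moment* if $e^{\delta|H|}$ is integrable for some $\delta>0$. We write
$$
\square H(x,x';y,y'):=H(x,y)-H(x',y)-H(x,y')+H(x',y').
$$
A centred kernel is recovered from $\square H$ by integrating over $x'$ and $y'$.

**Lemma 1.** *Under (A), the functions $f_m$ are positive, finite and symmetric. They satisfy $f_1=1$, $\int f_{m+1}\,dx_{m+1}=f_m$, and $\int(f_m^{1+\delta}+f_m^{-\delta})<\infty$ for some $\delta=\delta_m>0$. If (a) also holds, then*
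$$
\ln f_m=\sum_{j<l}K_m(x_j,x_l)+\sum_jk_m(x_j),
$$
*where the centred symmetric kernels $K_m$ have exponential moments and span a space of dimension at most $r$.*

For $\psi\ge0$ on $\Omega^2$, let $\bar\psi$ be its conditional expectation given $\mathcal A_1\otimes\mathcal A_1$.

**Lemma 2.** *(i) For measurable $\psi\ge0$ on $\Omega^2$ and $\varphi\ge0$ on $\Omega$,*
$$
\int\varphi(y)\prod_{j=1}^m\psi(x_j,y)\,dy=\int\varphi(y)\prod_{j=1}^m\bar\psi(x_j,y)\,dy. \tag{2}
$$

*(ii) Assume (A) and (a). Put $\xi:=f_2/\bar f_2$ and $g_m:=f_m/\prod_{j<l}\xi(x_j,x_l)$. Then $\bar\xi=1$, $g_1=1$, $\int g_{m+1}\,dx_{m+1}=g_m$, and $g_2\in L^{1+\delta}$ for some $\delta>0$. Moreover,*
$$
\ln g_m=\sum_{j<l}J_m(x_j,x_l)+\sum_jh_m(x_j), \tag{3}
$$
*where the $J_m$ are product-measurable centred symmetric kernels with exponential moments. They satisfy $J_m=K_m-\Xi$, where $\Xi$ is the centred kernel with $\square\Xi=\square\ln\xi$.*

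Both lemmas are proved in Appendix A.

### 2.4 Why Must the Topics Be Gaussian?

The following theorem is the core of the classification. The space in which the observations lie is given no linear structure in advance.

**Theorem 2.** *Let $Y_1,Y_2,\dots$ be an exchangeable sequence in a standard Borel space, with $Y_1\sim p$. Suppose that, for every $m\ge2$, its first $m$ terms have a positive density $g_m$ of the form (3) with respect to $p^{\otimes m}$. Assume that $g_2\in L^{1+\delta}$ for some $\delta>0$, and that the $J_m$ lie in a finite-dimensional space $\mathcal J$ of centred symmetric kernels with exponential moments.*

*Then there are $d<\infty$, strengths $\rho_1,\dots,\rho_d\in(0,1)$, and a measurable map $v$ with $v(Y_1)\sim\mathcal N(0,I_d)$, such that*
$$
g_m(x_1,\dots,x_m)=G_m\bigl(v(x_1),\dots,v(x_m)\bigr)\qquad\text{for all }m.
$$

Fix a basis and a norm of $\mathcal J$, and let $P$ be the law of the sequence. By de Finetti's Theorem, the $Y_j$ are conditionally independent with a common random law $\theta$, which we call the *topic*. If $\theta'$ is an independent copy, then
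$$
\mathrm E[\theta\otimes\theta]=g_2\,p^{\otimes2},\qquad \mathrm E[\theta\otimes\theta']=p^{\otimes2}. \tag{4}
$$
By Hölder's Inequality, each $H\in\mathcal J$ has an exponential moment under both measures. For a signed measure $\sigma$, we write $H\sigma(y):=\int H(x,y)\,\sigma(dx)$.

We first show that interactions must weaken as phrases become longer.

**Lemma 3.** $\sup_NN\|J_{2N}\|<\infty$.

*Proof.* Take two independent copies of $(Y_1,\dots,Y_{2N})$, with topics $\theta$ and $\theta'$. Split them into blocks of length $N$, written $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$. When the second blocks are exchanged, the single-word terms and the interactions within blocks are unchanged. Hence
$$
\frac{g_{2N}(\mathbf x,\mathbf y')\,g_{2N}(\mathbf x',\mathbf y)}{g_{2N}(\mathbf x,\mathbf y)\,g_{2N}(\mathbf x',\mathbf y')}
=\exp\Bigl(-\sum_{j,l\le N}\square J_{2N}(x_j,x'_j;y_l,y'_l)\Bigr). \tag{5}
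$$
This is a ratio of positive probability densities, so its expectation is $1$.

Suppose that $N\|J_{2N}\|\to\infty$ along a subsequence. We may assume that $J_{2N}/\|J_{2N}\|\to H\ne0$ along it. The function $\square H$ is nonzero and changes sign when $x$ and $x'$ are exchanged. It is therefore negative on a set of positive measure under $g_2(x,y)g_2(x',y')\,p^{\otimes4}$. A finite signed measure that is nonnegative on all measurable boxes is nonnegative. So the integral of $\square H$ against this measure is negative on some box
$$
R=\{x\in A,\ y\in B,\ x'\in A',\ y'\in B'\}.
$$

For $H'\in\mathcal J$, put
$$
\Psi(H'):=\int_R\square H'\ \theta(dx)\theta(dy)\theta'(dx')\theta'(dy'),\qquad
\Delta:=\theta(A)\theta(B)\theta'(A')\theta'(B').
$$
By (4), $\mathrm E\,\Psi(H)<0$. Thus the event $\Psi(H)<0$ has positive probability, and $\Delta>0$ on it.

Given the topics, the four blocks lie entirely in $A,B,A',B'$, respectively, with probability $\Delta^N$. Restrict the expectation of (5) to that event and apply Jensen's Inequality conditionally. This gives
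$$
1\ge\mathrm E\Bigl[\mathbf 1_{\Psi(H)<0}\exp\Bigl(N\ln\Delta-N^2\,\Psi(J_{2N})/\Delta\Bigr)\Bigr].
$$
Since $\Psi$ is linear on a finite-dimensional space, $\Psi(J_{2N})=\|J_{2N}\|(\Psi(H)+o(1))$. The integrand therefore tends to infinity wherever $\Psi(H)<0$. This contradicts Fatou's Lemma. ∎

By Lemma 3, we can fix an infinite set $\mathcal M$ of integers along which
$$
mJ_{m+1}\longrightarrow J\in\mathcal J. \tag{6}
$$
The limit may be zero. Let
$$
\theta_m(x):=\frac{g_{m+1}(Y_1,\dots,Y_m,x)}{g_m(Y_1,\dots,Y_m)}
$$
be the predictive density, so that $\theta_m\,p=\mathrm E[\theta\mid Y_1,\dots,Y_m]$.

The existence of all the densities $g_m$ does not by itself imply that $\theta$ has a density. We prove this next, and identify the density.

**Lemma 4.** *Almost surely, $\theta$ is equivalent to $p$. For almost every pair $\theta,\theta_0$ of independent topics,*
$$
\frac{d\theta}{d\theta_0}\propto\exp\bigl(J(\theta-\theta_0)\bigr). \tag{7}
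$$

*Proof.* For almost every $x$, the densities $g_{m+1}(\cdot,x)$ define an exchangeable law $P^x$, and $P=\int P^x\,p(dx)$. On the first $m$ coordinates, $P^x$ has density $\theta_m(x)$ with respect to $P$. By (3), its likelihood ratio against $P^{x'}$ is
$$
\frac{\theta_m(x)}{\theta_m(x')}=\exp(S_m+\eta_m), \tag{8}
$$
where
$$
S_m:=\sum_{l\le m}\bigl(J_{m+1}(x,Y_l)-J_{m+1}(x',Y_l)\bigr),\qquad \eta_m:=h_{m+1}(x)-h_{m+1}(x').
$$

For almost every $(x,x')$ and each basis element $H$, the variables $H(x,Y_1)$ and $H(x',Y_1)$ are integrable under $P$, $P^x$ and $P^{x'}$. The strong law for exchangeable sequences and (6) show that $S_m$ has a finite limit along $\mathcal M$, almost surely under each of these laws. Under $P$ the limit is $J\theta(x)-J\theta(x')$.

The ratio (8) is a nonnegative $P^{x'}$-martingale, so it is bounded $P^{x'}$-almost surely. Hence the deterministic numbers $\eta_m$ are bounded above along $\mathcal M$. Exchanging $x$ and $x'$ bounds them below. It follows that the limit of (8) is finite and positive under both $P^x$ and $P^{x'}$. By the likelihood-ratio criterion for absolute continuity, these two laws are equivalent.

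Integrating over $x'$, we see that $P^x$ is equivalent to $P$ for almost every $x$. Thus $\theta_m(x)$ converges, almost surely and in $L^1(P)$, to a positive limit $\theta_\infty(x)$. By bounded convergence, $\mathrm E\int|\theta_m-\theta_\infty|\,dp\to0$. For each Borel set $A$ we also have $\int_A\theta_m\,dp\to\theta(A)$. Therefore $\theta=\theta_\infty p$.

Finally, take the limit of (8) along $\mathcal M$, under $P$:
$$
\ln\theta_\infty(x)-\ln\theta_\infty(x')=J\theta(x)-J\theta(x')+\eta(x,x').
$$
Here $\eta=\lim\eta_m$ exists because the other terms converge, and it is deterministic. Subtracting the same identity for $\theta_0$ gives (7). ∎

For a topic $\theta$, let $\mathcal S(\theta)$ be the vector space of finite signed measures $\sigma\ll p$ of total mass zero such that
$$
\int\|J(x,\cdot)\|_{L^k(\theta)}\,|\sigma|(dx)<\infty\qquad\text{for all }k\ge1.
$$

**Lemma 5.** *For almost every $\theta$, the functions $J\sigma$, $\sigma\in\mathcal S(\theta)$, are jointly Gaussian under $\theta$.*

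*Proof.* Fix $k\ge3$. Draw $x_1,\dots,x_k$ independently from $p$, and independently of the sequence $Y$. For $\mathbf H=(H_1,\dots,H_k)\in\mathcal J^k$ and $m\ge k$, put
$$
D_{\mathbf H}(y):=\sum_{j\le k}\bigl(H_j(x_j,y)-H_j(Y_j,y)\bigr),\qquad
\Lambda_m(\mathbf H):=\ln\int e^{D_{\mathbf H}}\,\theta_m\,dp.
$$

*First step: an exact identity.* Consider the partition function
$$
\mathcal Z_m(z_1,\dots,z_m):=\int\exp\Bigl(\sum_{l\le m}J_{m+1}(z_l,y)+h_{m+1}(y)\Bigr)p(dy).
$$
Since $g_m$ is a marginal of $g_{m+1}$,
$$
\ln\mathcal Z_m=\sum_{j<l}(J_m-J_{m+1})(z_j,z_l)+\sum_j(h_m-h_{m+1})(z_j).
$$
For $\epsilon\in\{0,1\}^k$, form $Y^\epsilon$ from $(Y_1,\dots,Y_m)$ by replacing $Y_j$ with $x_j$ whenever $\epsilon_j=1$. Its law is absolutely continuous with respect to $p^{\otimes m}$, so the last formula applies to it. We have
$$
\Lambda_m(\epsilon_1J_{m+1},\dots,\epsilon_kJ_{m+1})=\ln\mathcal Z_m(Y^\epsilon)-\ln\mathcal Z_m(Y_1,\dots,Y_m).
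$$
The right side is a polynomial of degree at most two in $\epsilon$. As $k\ge3$,
$$
\sum_{\epsilon\in\{0,1\}^k}(-1)^{k-|\epsilon|}\Lambda_m(\epsilon_1J_{m+1},\dots,\epsilon_kJ_{m+1})=0. \tag{9}
$$

*Second step: passage to cumulants.* Let $W(y)$ be the sum of $|H(x_j,y)|+|H(Y_j,y)|$ over $j\le k$ and over the basis elements $H$. Then $|D_{\mathbf H}|\le C\|\mathbf H\|W$. By (4) and Hölder's Inequality, $\mathrm E\int e^{\gamma W}d\theta<\infty$ for some $\gamma>0$.

Suppose $\Gamma(y)$ depends otherwise only on $x_1,\dots,x_k,Y_1,\dots,Y_k$, and is bounded in absolute value by a multiple of $e^{\gamma W}$. Then
$$
\int\Gamma\,\theta_m\,dp=\mathrm E\Bigl[\int\Gamma\,d\theta\ \Big|\ x_1,\dots,x_k,Y_1,\dots,Y_m\Bigr]\longrightarrow\int\Gamma\,d\theta
$$
almost surely. In particular, $\sup_m\int e^{\gamma W}\theta_m\,dp<\infty$. This bounds the derivatives of $e^{\Lambda_m}$ on a fixed neighbourhood of $0$. By Jensen's Inequality, it also bounds $e^{\Lambda_m}$ away from zero there. So the derivatives of $\Lambda_m$ up to order $k+1$ are bounded on that neighbourhood, uniformly in $m$. The derivatives at $0$ are polynomials in moments, and converge to the corresponding cumulants under $\theta$.

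For large $m\in\mathcal M$, the left side of (9), multiplied by $m^k$, equals
$$
\int_{[0,1]^k}\partial_1\cdots\partial_k\Lambda_m(s_1J_{m+1},\dots,s_kJ_{m+1})\,[mJ_{m+1},\dots,mJ_{m+1}]\,ds,
$$
where $\partial_j$ differentiates in $H_j$. Using (6) and taking the limit, we obtain
$$
\kappa_\theta\bigl(J(x_1,\cdot)-J(Y_1,\cdot),\ \dots,\ J(x_k,\cdot)-J(Y_k,\cdot)\bigr)=0, \tag{10}
$$
where $\kappa_\theta$ is the joint cumulant under $\theta$.

*Third step: integration.* Given $\theta$, the pairs $(x_j,Y_j)$ are independent with law $p\otimes\theta$. By Lemma 4 this law is equivalent to $p\otimes p$. Thus, for almost every $\theta$, identity (10) holds for all $k\ge3$ and $p^{\otimes2k}$-almost all choices of its $2k$ words.

A nonzero $\sigma\in\mathcal S(\theta)$ is a multiple of $\nu-\nu'$, where $\nu$ and $\nu'$ are its normalized positive and negative parts. Integrate each pair of words in (10) against $\nu\otimes\nu'$. This is permitted because $\kappa_\theta$ is a bounded multilinear form on $L^k(\theta)$. We find that every cumulant of $J\sigma$ of order at least three vanishes. Gaussian laws are determined by their moments, so $J\sigma$ is Gaussian, possibly constant. Joint Gaussianity follows because $\mathcal S(\theta)$ is a vector space. ∎

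*Proof of Theorem 2.* By (4) and Fubini's Theorem, we can fix a topic $\theta_0$, equivalent to $p$, with the following properties.

- Lemma 5 holds for $\theta_0$.
- The kernel $J$ has all moments under $\theta_0\otimes\theta_0$.
- For almost every $\theta$, identity (7) holds and $J$ has all moments under $\theta\otimes\theta_0$.

For such $\theta$ we have $\theta-\theta_0\in\mathcal S(\theta_0)$.

*The topics form a finite-dimensional family.* Let $\Pi$ subtract the mean in $L^2(\theta_0)$. Define
$$
\ell_\theta:=\Pi J(\theta-\theta_0),\qquad \mathsf T\varphi:=\Pi J\bigl((\Pi\varphi)\,\theta_0\bigr).
$$
The operator $\mathsf T$ is self-adjoint and Hilbert–Schmidt.

Let $\varphi$ be bounded with $\theta_0$-mean zero, and put $\sigma:=\varphi\theta_0\in\mathcal S(\theta_0)$. By Lemma 5, $J\sigma$ and $\ell_\theta$ are jointly Gaussian under $\theta_0$. By (7), $\theta$ is the exponential tilt of $\theta_0$ by $\ell_\theta$. Such a tilt shifts the mean of a jointly Gaussian variable by its covariance with $\ell_\theta$, so
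$$
\int J\sigma\,d(\theta-\theta_0)=\operatorname{Cov}_{\theta_0}(J\sigma,\ell_\theta)=\langle\mathsf T\varphi,\ell_\theta\rangle.
$$
By the symmetry of $J$, the left side equals $\langle\varphi,\ell_\theta\rangle$. Since $\varphi$ is arbitrary,
$$
\mathsf T\ell_\theta=\ell_\theta. \tag{11}
$$

The fixed vectors of a compact operator form a finite-dimensional space. Hence the functions $\ell_\theta$ span a finite-dimensional space of centred, jointly Gaussian variables. Let $v=(v_1,\dots,v_d)$ be an orthonormal basis of it. Then $v\sim\mathcal N(0,I_d)$ under $\theta_0$, and
$$
\frac{d\theta}{d\theta_0}=\exp\bigl(Z\cdot v-\tfrac12|Z|^2\bigr),\qquad Z:=\int v\,d\theta. \tag{12}
$$
If $d=0$, the sequence is independent and the proof is finished.

*The topic vector is Gaussian.* Put $\Phi_m(s):=\mathrm E\exp(Z\cdot s-\frac m2|Z|^2)$. This function is finite and smooth on $\mathbb R^d$. By (12),
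$$
g_m(x_1,\dots,x_m)=\Phi_m\Bigl(\sum_jv(x_j)\Bigr)\prod_j\frac{d\theta_0}{dp}(x_j). \tag{13}
$$
Take $m=3$ and compare with (3). The mixed difference of $\ln\Phi_3(v(x_1)+v(x_2)+v(x_3))$ in all three words vanishes almost everywhere. The law of $v$ under $p$ is equivalent to Lebesgue measure. By continuity, all third derivatives of $\ln\Phi_3$ vanish.

The law of $Z$, tilted by $e^{-3|z|^2/2}$, therefore has a quadratic log-Laplace transform, and is Gaussian on some affine subspace. Undoing the tilt shows that $Z$ has a density of the form $\exp(\text{quadratic})$ on that subspace. This density is integrable, so $Z$ is Gaussian.

By (12), $v(Y_j)=Z+E_j$, where the $E_j$ are independent standard Gaussians, independent of $Z$. Since $g_1=1$, equation (13) gives $d\theta_0/dp=1/\Phi_1(v)$. Thus $g_m$ depends only on the vectors $v(x_j)$. It is consequently their joint density relative to the product of their marginals.

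Now centre $v$, diagonalize the covariance of $Z$, and rescale each coordinate to variance one. An eigenvalue $s_k$ of that covariance gives the strength $\rho_k=s_k/(1+s_k)<1$. Coordinates with $\rho_k=0$ do not affect $g_m$ and can be dropped. This yields $g_m=G_m(v,\dots,v)$. ∎

### 2.5 Proof of Theorem 1 and an Intuitive Explanation

*Proof of Theorem 1, (a)⇒(b).* Given a subsequence, choose $\mathcal U$ to contain it, and apply Lemmas 1 and 2. The functions $J_m$ and $h_m$ are product-measurable and countable in number. They therefore depend on each word only through the indicators of countably many sets in $\mathcal A_1$. These indicators map $\Omega$ into the standard Borel space $\{0,1\}^{\mathbb N}$. There the consistent densities $g_m$ define an exchangeable sequence, by Kolmogorov's Extension Theorem.

The kernels $J_m=K_m-\Xi$ span a space of dimension at most $r+1$. So Theorem 2 applies, and gives
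$$
f_m=G_m\bigl(v(x_1),\dots,v(x_m)\bigr)\prod_{j<l}\xi(x_j,x_l),\qquad\bar\xi=1. \tag{14}
$$

Next we bound the complexity. For each distinct strength $\rho$, put $Q_\rho(x,y):=\sum_{k:\rho_k=\rho}v_k(x)v_k(y)$. By (1),
$$
K_m=\Xi+\sum_\rho\beta_m(\rho)\,Q_\rho. \tag{15}
$$
As functions of $m$, the $\beta_m(\rho)$ are rational with distinct poles. Together with the constant $1$, they are linearly independent on the integers $m\ge2$. Hence the $K_m$ span the same space as $\Xi$ and the $Q_\rho$.

The $Q_\rho$ are linearly independent and product-measurable. If $\Xi$ is product-measurable, then so is $\xi$, and $\xi=\bar\xi=1$. The dimension of the span is therefore the number of distinct strengths, plus one if $\xi\ne1$. By Lemma 1, this is at most $r$.

It remains to return to finite lexicons. Write $v$ and $\xi$ as ultralimits of $v_n$ and $\xi_n$, taking $\xi_n\equiv1$ if $\xi=1$. We may assume that $\xi_n$ is symmetric and positive. Let $\tau_n$ be the largest integer $1\le\tau\le n$ for which $\mathbb E\min(\xi_n,\tau)\le1+1/\tau$. Since $\int\xi=1$, we have $\tau_n\to\infty$ along $\mathcal U$. Replace $\xi_n$ by $\min(\xi_n,\tau_n)$. Its ultralimit is still $\xi$, and now $\lim_{\mathcal U}\mathbb E\xi_n\le1$.

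Let $A_n,B_n\subseteq V_n$ have ultraproducts $A,B$. Truncation gives
$$
\lim_{\mathcal U}\mathbb E[\xi_n\mathbf 1_{A_n\times B_n}]\ge\int_{A\times B}\xi.
$$
The same inequality holds for the complement of the rectangle, so both are equalities. Since $\bar\xi=1$, the right side is the measure of $A\times B$. Choosing $A_n,B_n$ to attain the maximum in Definition 3 proves quasirandomness along $\mathcal U$.

The other conditions in Definition 4 hold along $\mathcal U$ by (14), the Gaussian law of $v$, and the continuity of $G_m$. There are countably many conditions, so a diagonal argument gives a subsequence on which they all hold.

*(b)⇒(a).* Along a Gaussian–quasirandom subsequence, take one table for each distinct strength,
$$
u^{t,\rho}_i:=\sum_{k:\rho_k=\rho}v^t_kv^i_k,
$$
with coefficient $\beta_{m+1}(\rho)$ at length $m$. Unless $\xi_n\equiv1$, also take the table $\ln\xi_n(t,i)$, with coefficient $1$. The lower tail in (A) allows us to take logarithms in condition 3 of Definition 4. By (1), the remaining terms of $w^\Upsilon_i$ depend only on $\Upsilon$ or only on $i$, up to an error that vanishes in probability. Hence $\mathcal B_{m,n}\to0$ along this subsequence.

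Let $\Delta_n$ be the infimum of $\sum_{m<L_n}2^{-m}\mathcal B_{m,n}$ over all choices of $r$ tables. Every subsequence has a further subsequence on which $\Delta_n\to0$. So $\Delta_n\to0$, which is (a). ∎

Both mechanisms can be understood by asking what happens when the last word of a passage is summed out. This operation must not create interactions among three or more of the remaining words. A quasirandom factor meets the requirement because it averages to $1$ and leaves nothing behind. A topical factor leaves a log-partition function behind, and the higher interactions of that function measure the higher cumulants of the word vectors. They disappear only for Gaussian vectors.

Low dimension comes from (11). A change of topic changes the average word vector, and the new average must predict the new topic exactly. A compact operator can reproduce only finitely many directions in this way.

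### 2.6 A Generative Model

The classification leaves room for realistic word frequencies and for heavy tails.

**Theorem 3.** *Let $p^0_n$ be word distributions whose largest probability tends to zero. Fix strengths $\rho_1,\dots,\rho_d\in(0,1)$ and a positive random variable $\xi_*$ with $\mathrm E\xi_*=1$ and $\mathrm E(\xi_*^{1+\varepsilon}+\xi_*^{-\varepsilon})<\infty$ for some $\varepsilon>0$. There is a Gaussian–quasirandom sequence of corpora with these strengths that satisfies (A), has $\|p_n-p_n^0\|_1\to0$, and has pair factors converging in law to $\xi_*$.*

One draws the word vectors and pair factors independently and uses (14) as the weight of a passage. The details are in Appendix B. The theorem applies to Zipf's Law, $p^0_{i,n}\propto1/i$ for $i\le n$. With $d=0$ and a Pareto variable $\xi_*$, it gives additive texts whose pair ratios follow a power law of any prescribed index above $1$.

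## 3 Applications

### 3.1 The Choice of Function $F$

Tian et al. (2017) compare the logarithm with the powers $F(x)=x^\lambda/\lambda$. For the logarithm, Theorem 3 supplies many additive texts. Those with $d=0$ need no phrase offset $a^\Upsilon$. We now apply other powers to the probability ratios, also without a phrase offset.

**Theorem 4.** *Assume (A), and let $\lambda\notin\{0,1\}$. Suppose that, for a constant $c$ and some offsets $b_{i,n}$,*
$$
(X^{st}_i)^\lambda-c\bigl((X^s_i)^\lambda+(X^t_i)^\lambda\bigr)-b_{i,n}\longrightarrow0
$$
*in probability. Then $f_{2,n}\to1$ in probability.*

*Proof.* It suffices to show that $f_2=1$ in every ideal corpus. Put $W:=f_2^\lambda$. The hypothesis becomes
$$
f_3(s,x,y)^\lambda=W(s,x)\bigl(cW(s,y)+cW(x,y)+b(y)\bigr),
$$
with $b$ finite. If $c=0$, the last word is independent of the others, so $f_2=1$. Let $c\ne0$. Symmetry in $x$ and $y$ gives
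$$
W(s,x)\bigl(cW(x,y)+b(y)\bigr)=W(s,y)\bigl(cW(x,y)+b(x)\bigr).
$$

Write $x\sim y$ if $f_2(\cdot,x)=f_2(\cdot,y)$ almost everywhere. For almost every $(x,y)$, either both brackets vanish or these two functions are proportional. In the second case they are equal, since both integrate to $1$. Therefore
$$
b(x)=b(y)=-cW(x,y)\qquad\text{for almost all pairs }x\not\sim y.
$$

If one class has full measure, then $f_2=1$. Otherwise every class has a complement of positive measure, and the last display makes $b$ constant. So $f_2$ equals a constant $\kappa$ on inequivalent pairs. On a class of measure $\mu>0$, symmetry makes $f_2$ constant, and normalization gives it the value $\kappa+(1-\kappa)/\mu$. If the null classes together have positive measure, normalization gives $\kappa=1$. Whenever $\kappa=1$ we have $f_2=1$.

In the remaining case there are two classes $C,C'$ of positive measure. Let $X_1,X_2,X_3$ be the probability ratios of phrases of types $CC$, $CC'$ and $C'C'$. Then
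$$
X_2^\lambda=\tfrac12(X_1^\lambda+X_3^\lambda),\qquad X_1\ne X_3,\qquad\int X_1=\int X_2=\int X_3=1.
$$
For $\lambda\ne1$, this contradicts the strict inequality between power means. ∎

The exception $\lambda=1$ is needed, because the predictions of a Pólya urn are additive. The class structure in this proof parallels the one found for such urns by Sariev and Savov (2023).

### 3.2 The Choice of Weights

For a common weight on natural word vectors, Theorem 1 takes a particularly rigid form.

**Corollary 2.** *Assume (A). Suppose that, for every $m$, the composed vector $c_{m,n}\sum_j\mathbf w^{t_j}$ has vanishing bias, with offsets as in Definition 2. Then every subsequence has a further Gaussian–quasirandom subsequence of one of the following kinds.*

1. *Independent: $d=0$ and $\xi_n\equiv1$.*
2. *Quasirandom: $d=0$, and $c_{m,n}\to1$ for every $m$.*
3. *Isotropic Gaussian: $\xi_n\equiv1$, $d\ge1$, all strengths equal one number $\rho$, and*
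$$
c_{m,n}\longrightarrow\frac{1+\rho}{1+m\rho}\qquad\text{for every }m.
$$

*Proof.* The complexity is at most one. If it is zero, we are in the first case. Otherwise $K_2\ne0$. Identity (16) in Appendix A gives $K_{m+1}=(\lim_{\mathcal U}c_{m,n})K_2$. By (15), the limit is either $1$ or $\beta_{m+1}(\rho)/\beta_2(\rho)$. Include these limits in the diagonal argument of Section 2.5. ∎

In the Gaussian case, the weight for two words lies strictly between $2/3$ and $1$. The average thus points in the right direction but is too short, a defect that cosine similarity does not detect.

For the plain sum, two-word phrases already decide the matter.

**Theorem 5.** *Assume (A). The composition $\mathbf w^s+\mathbf w^t$ has vanishing bias at length two if and only if $f_{2,n}$ is quasirandom and*
$$
f_{3,n}(s,t,i)-f_{2,n}(s,t)f_{2,n}(s,i)f_{2,n}(t,i)\longrightarrow0\quad\text{in probability}.
$$

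*Proof.* Sufficiency follows by taking logarithms. For necessity, the proof of Lemma 1 at length two gives the pairwise form of $f_3$, with $K_3=K_2$. Hence, for some function $h$,
$$
f_3(x,x',y)=f_2(x,x')f_2(x,y)f_2(x',y)\,e^{h(x)+h(x')+h(y)}.
$$
Integrate over $y$ and use (2). With $\varphi_x(y):=e^{h(x)}\bar f_2(x,y)$, we get
$$
\int\varphi_x(y)\,\varphi_{x'}(y)\,e^{h(y)}\,dy=1.
$$

For a set $A$ of positive measure, let $\varphi_A$ be the average of $\varphi_x$ over $x\in A$. In $L^2(e^hdy)$ we have $\langle\varphi_A,\varphi_B\rangle=1$ for all such $A$ and $B$. So all the $\varphi_A$ coincide. By product-measurability, $\bar f_2$ is a function of $x$ times a function of $y$. Its marginals are $1$, so $\bar f_2=1$.

The last display now reads $e^{h(x)+h(x')}\int e^h=1$, which gives $h=0$. Quasirandomness along $\mathcal U$ follows as in Section 2.5, because $\mathbb Ef_{2,n}=1$. Both conclusions hold along every ultrafilter, and hence along the whole sequence. ∎

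Thus, under (A), summing PMI vectors is unbiased only if no substantial groups of words attract one another. Any persistent topical structure makes the plain sum biased.

### 3.3 Dimension Reduction

The two mechanisms respond differently to dimension reduction. In an additive ideal corpus, (2) and (14) give
$$
\int X^\Upsilon_y\,\varphi(y)\,dy=\int\frac{g_{m+1}(\Upsilon,y)}{g_m(\Upsilon)}\,\varphi(y)\,dy
$$
for every fixed bounded function $\varphi$ and almost every phrase $\Upsilon$. A fixed list of such linear statistics therefore sees only the Gaussian part, however large the pair factors are.

Within the Gaussian part, (15) shows that direction $k$ must receive the weight $(1+\rho_k)/(1+m\rho_k)$ in an $m$-word phrase, relative to a single word. Stronger directions need more shrinkage. This agrees qualitatively with the practice of suppressing dominant directions (Arora et al. 2017; Mu and Viswanath 2018).

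The classification also excludes familiar models. Suppose a sequence of corpora satisfies (A) and comes from topic models with at most $K$ topics, so that $f_{2,n}$ has rank at most $K$. Every $(K+1)\times(K+1)$ matrix of integrals of $f_{2,n}$ over rectangles $A_j\times B_l$ is then singular. This property passes to the ideal corpus, so $\bar f_2$ has rank at most $K$.

If the sequence also satisfies (a), then $\bar f_2=G_2(v,v)$. By Mehler's formula, this kernel has eigenvalues $\prod_k\rho_k^{n_k}$, for all nonnegative integers $n_k$. Its rank is infinite unless $d=0$. Hence such a topic model can be additive only if its pair ratios are quasirandom.

## 4 Related Work

The comparison of composed and natural vectors in an ideal corpus, the offsets, and the attention to tails of probability ratios come from Tian et al. (2017). They consider adjacent two-word phrases and a normalized Euclidean bias. Our sampling scheme and assumptions differ, and our proofs do not use their bound. Their hypothesis of independent fluctuations across context words is close in spirit to our quasirandom mechanism.

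Arora et al. (2016) assume a log-linear model with a latent discourse vector and isotropic word vectors, and derive an approximately low-rank PMI matrix. The third case of Corollary 2 is a converse for a Gaussian version of that picture. Frandsen and Ge (2019) add a three-way interaction to the model and obtain a tensor correction to addition. Korchinski et al. (2025) derive analogies from independent binary attributes and study multiplicative noise. They also observe that empirical PMI spectra are far from flat, which makes the case of several strengths relevant.

Gittens et al. (2017) derive additivity within the Skip-Gram model under uniform word frequencies. Allen and Hospedales (2019) express the error of summing PMI vectors through dependence terms, and Naito et al. (2021) connect this analysis to centred embeddings. Ethayarajh et al. (2019) characterize individual analogies by pair statistics. These works concern a specified model or specified words. To our knowledge, the joint distributions on which composition is asymptotically additive have not previously been classified without a model of the text.

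Theorem 2 belongs to a tradition of identifying exchangeable laws from the form of their predictions. Johnson's sufficientness postulate leads to Dirichlet priors (Zabell 1982). Linear posterior means characterize conjugate priors within a given exponential family (Diaconis and Ylvisaker 1979). Sariev and Savov (2023) classify exchangeable urns whose predictive measures are additive. We treat additive *logarithms* of predictive densities, and derive the exponential family as well as the prior.

Liggett et al. (2007) ask when a given pairwise model extends to an infinite exchangeable sequence, without requiring the longer marginals to be pairwise. Shalizi and Rinaldo (2013) study consistency of exponential families under sampling, whereas our interactions may change with the length. The recent rigidity results of Newman (2026) and Zheng and Zhou (2026) start from Gaussian low-order marginals. In Theorem 2, Gaussianity appears only in the conclusion.

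Two tools are borrowed. The separation of a kernel into product-measurable and quasirandom parts is standard in the theory of graph and hypergraph limits (Elek and Szegedy 2012). The last step of Theorem 2, from vanishing third differences to a Gaussian law, is the classical argument behind characterizations of Kac–Bernstein type.

## 5 Conclusion

We have classified the texts on which a fixed number of word-vector tables composes with vanishing bias at every length, for logarithmic vectors of unordered phrases under Assumption (A). They are products of a Gaussian topic model and quasirandom pair factors. The number of tables limits the number of components, so that a single table forces either isotropy or pure quasirandomness.

The theorem does not say that a natural language has this form. It identifies what a language must look like if additive composition is to be unbiased, and so what a richer composition operation could exploit. Several questions remain open. Corollary 1 is proved by compactness and gives no explicit relation between bias and length. We have not treated ordered phrases, tails of index exactly $1$, or word vectors chosen afresh for each length. In the last case we expect infinite-dimensional Gaussian topics to be the only new possibility, but our proof uses the finite dimension of $\mathcal J$ throughout.

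## Appendix A: Proof of Lemmas

*Proof of Lemma 1.* By (A), the set $\{f_m>x\}$ has measure at most $C_mx^{-1-\varepsilon_m}$, and $\{f_m<1/x\}$ has measure at most $C_mx^{-\varepsilon_m}$. This proves positivity, finiteness and the moment bounds. Also
$$
1-C_mx^{-\varepsilon_m}\le\int\min(f_m,x)\le1,
$$
so $\int f_m=1$. Truncating the finite marginal identities gives $\int f_{m+1}\,dx_{m+1}\le f_m$. Both sides have integral $1$, so they are equal.

Now assume (a), and fix $m\ge1$. Choose coefficients and offsets for which the error in Definition 2 tends to zero in probability. Put
$$
U_{m,n}(t,i):=\sum_kc_{1,k}\,u^{t,k}_i.
$$
Apply $\square$ to the error, in the first phrase word and the context word. This removes $\ln f_{m,n}$, both offsets, and the contributions of the other phrase words. Therefore
$$
\square\ln f_{m+1}=\lim_{\mathcal U}\square U_{m,n}. \tag{16}
$$
In particular, the left side does not depend on $x_2,\dots,x_m$.

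Let $\mathsf E_j$ integrate out $x_j$. By Fubini's Theorem these operators are commuting projections. They give the decomposition of Hoeffding (1948):
$$
\ln f_{m+1}=\sum_{S\subseteq\{1,\dots,m+1\}}\phi_S,\qquad
\phi_S:=\prod_{j\in S}(1-\mathsf E_j)\prod_{j\notin S}\mathsf E_j\,\ln f_{m+1}.
$$
Integrating (16) over its two primed variables shows that $(1-\mathsf E_1)(1-\mathsf E_{m+1})\ln f_{m+1}$ depends only on $x_1$ and $x_{m+1}$. Hence $\phi_S=0$ whenever $S$ strictly contains $\{1,m+1\}$. By symmetry, $\phi_S=0$ whenever $|S|\ge3$.

This is the asserted pairwise form, with $K_{m+1}=\phi_{\{1,m+1\}}$. The function $\ln f_{m+1}$ has an exponential moment. So does $K_{m+1}$, by the inequalities of Jensen and Hölder.

Finally, take any $r+1$ lengths. For each $n$, the corresponding functions $U_{m,n}$ lie in a space of dimension at most $r$. They therefore satisfy a linear relation whose coefficient vector has norm one. The ultralimit of these vectors also has norm one. By (16), it gives a relation among the functions $\square K_{m+1}$, and hence among the centred kernels $K_{m+1}$. ∎

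*Proof of Lemma 2.* (i) For $m=1$, both sides of (2) have the same integral over every set in $\mathcal A_1$, by the definition of $\bar\psi$. Hence they agree. For general $m$, fix all the $x_j$ but one and absorb their factors into $\varphi$. The case $m=1$ and Fubini's Theorem let us replace the remaining factor by $\bar\psi$. Repeat this for each $j$.

(ii) For $m\ge2$, the identity $f_m=\int f_{m+1}\,dy$ reads
$$
\sum_{j<l}(K_m-K_{m+1})(x_j,x_l)+\sum_j(k_m-k_{m+1})(x_j)
=\ln\int e^{k_{m+1}(y)}\prod_je^{K_{m+1}(x_j,y)}\,dy.
$$
By (i), the right side is product-measurable. So is its two-variable Hoeffding component, which is $K_m-K_{m+1}$. It follows that $K_m-K_2$ is product-measurable for every $m$.

By Jensen's Inequality, $\bar f_2$ has the same finite positive and negative moments as $f_2$. Thus $g_2=\bar f_2\in L^{1+\delta}$, and $\ln\xi$ has an exponential moment. The identity $\bar\xi=1$ follows from the definition of $\xi$. The kernel $K_2-\Xi$ is the centred part of $\ln\bar f_2$, so
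$$
J_m:=K_m-\Xi=(K_m-K_2)+(K_2-\Xi)
$$
is product-measurable and has an exponential moment. This proves (3).

For consistency, apply (i) to $\psi=e^{J_{m+1}}\xi$, for which $\bar\psi=e^{J_{m+1}}$. We obtain
$$
g_m=\int g_{m+1}(x_1,\dots,x_m,y)\prod_{j\le m}\xi(x_j,y)\,dy=\int g_{m+1}\,dy.\qquad∎
$$

## Appendix B: Construction of Additive Corpora

*Proof of Theorem 3.* Draw independent vectors $v^t\sim\mathcal N(0,I_d)$. For unordered pairs of words, draw independent copies $\xi(s,t)$ of $\xi_*$, independently of the vectors. Put
$$
\phi_m(t_1,\dots,t_m):=G_m(v^{t_1},\dots,v^{t_m})\prod_{j<l}\xi(t_j,t_l)
$$
if the words are distinct, and $\phi_m:=0$ otherwise. Until the last paragraph, limits are in probability with respect to these draws, and words are sampled from $p^0$. Any fixed number of sampled words are distinct with probability tending to one.

Condition on the vectors and mutual pair factors of distinct words $t_1,\dots,t_m$. As $y$ ranges over the other words, the variables $\phi_{m+1}(t_1,\dots,t_m,y)$ are independent and identically distributed, with mean $\phi_m(t_1,\dots,t_m)$. Since $\max_yp^0_y\to0$, the weighted law of large numbers in $L^1$ gives
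$$
\Bigl\|\sum_yp^0_y\,\phi_{m+1}(\cdot,y)-\phi_m\Bigr\|_1\longrightarrow0.
$$

Fix $L$, and give a passage of $L$ words probability proportional to $\phi_L\prod_jp^0_{t_j}$. Iterating the last display and using $\phi_1=1$, we find that the density of its $m$-word marginal, relative to $(p^0)^{\otimes m}$, is within $o(1)$ of $\phi_m$ in $L^1$. Consequently $\|p-p^0\|_1\to0$, and $f_m-\phi_m\to0$ in probability.

Tuples with no word in common use independent draws. By truncation and Chebyshev's Inequality, the $p^0$-average of any fixed integrable function of the draws attached to a tuple of distinct words converges to its expectation. This gives the limit laws of $v^t$ and $\xi(s,t)$. It also gives the limit tails of $\phi_m$. The limit variable has finite moments of orders $1+\delta$ and $-\delta$ for small $\delta$, because $\xi_*$ and the Gaussian density ratio $G_m$ do.

For fixed $x$, the corpus probability of $\{f_m>x\}$ is at most the $p^0$-average of $\phi_m\mathbf 1_{\phi_m>x/2}$, plus $o(1)$. The probability of $\{f_m<1/x\}$ for independent words is at most that of $\{\phi_m<2/x\}$, plus $o(1)$. These estimates give the bounds in (A), with constants independent of $L$.

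For fixed $\tau$, let $H:=\min(\xi,\tau)-\mathrm E\min(\xi_*,\tau)$. Two applications of the Cauchy–Schwarz Inequality give
$$
\max_{A,B}\bigl|\mathbb E[H\mathbf 1_{A\times B}]\bigr|^4\le\mathbb E\bigl[H(s,t)H(s,t')H(s',t)H(s',t')\bigr].
$$
Terms with four distinct words have mean zero over the draws, and the other terms have total weight $o(1)$. So the left side tends to zero. Since $H$ is bounded, the same is true with $p$ in place of $p^0$.

Finally, let $L=L_n$ and $\tau=\tau_n$ tend to infinity slowly, and fix realizations of the draws for which the countably many limits above all hold. It suffices to consider integer $x$. The vectors $v^t$ and the pair factors $\min(\xi,\tau_n)$ then satisfy Definition 4. ∎
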